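# Cross-Position Normalization for Universal Approximation: Optimal Depth from $n$ to $\log\log n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel Layer Normalization (PLN) can replace the activation function of a network when its statistics are computed separately at each position. The case of statistics pooled across positions, as in Group Normalization (GN), was left open. We settle it for zero-padded $3\times3$ convolutional networks on $n\times n$ images with statistics pooled over square patches. Such networks are universal without any activation, and the patch sizes determine the necessary depth. With one patch size $p$ and $K=n/p$ patches per side, the minimum depth is $\min\{(p+K)/2,(p+3K)/4\}$ up to an additive $4$. This is about $n/2$ for PLN and $n/4$ for GN, but only $\sqrt{3n}/2$ when $p=3K$. When several sizes are available alongside PLN and GN, the depth is governed by their least common multiples. The optimum is $\Theta(\log n)$ for nested patches and $\Theta(\log\log n)$ in general, the latter attained with coprime sizes. All depth lower bounds persist when arbitrary activations and skip connections are added.

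## 1 Introduction

A normalization layer is specified by its domain, the set of entries that share a mean and a variance. Layer Normalization (LN; Ba et al., 2016), as used in Transformers, pools the features of one token. Group Normalization (GN; Wu & He, 2018) pools a few channels over an entire image. Between them lie domains that pool a few channels over a spatial patch.

Ni et al. (2025) showed that small LN units placed in parallel (PLN) make a network universal. Their proof represents a scalar activation exactly by one LN unit, so it requires each domain to stay at one position. Their experiments found that cross-position domains behave differently, and they left these domains and their combination with activations as open problems. Two questions arise: is cross-position normalization universal, and what does the choice of domain change?

We first study networks that use one patch size throughout. Imitating an activation cannot work here: with circular padding, a GN-only network sees only the second-order statistics of its input (Theorem 4.1). Zero padding nevertheless restores universality, and we determine the required depth up to an additive constant (Theorem 4.2). Intermediate patches need quadratically less depth than PLN, GN, or any element-wise activation.

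We then let the patch size vary between layers. For every set of sizes that includes PLN and GN, one arithmetic quantity determines the minimum depth up to a factor depending only on the number of sizes (Theorem 5.1). Misaligned patch grids act as a vernier scale, from which a distinctive pixel can read its own position. Optimizing this effect gives depth $\Theta(\log\log n)$ (Theorem 5.2).

| Normalization domains | Minimum depth for universality |
|---|---|
| Single positions (PLN) | $n/2+O(1)$ |
| Whole image (GN) | $n/4+O(1)$ |
| One size $p$ dividing $n$, with $K=n/p$ | $\min\{(p+K)/2,\ (p+3K)/4\}+O(1)$ |
| PLN, GN and the best $k\ge2$ further sizes | $\Theta_k\big(n^{1/(3\cdot2^{k-2})}\big)$ |
| Best nested sizes | $\Theta(\log n)$ |
| Best unrestricted sizes | $\Theta(\log\log n)$ |

In each row, the upper bound uses normalization as the only nonlinearity, while the lower bound allows arbitrary activations and unlimited width.

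## 2 Related Work

### 2.1 Depth and Universality of Convolutional Networks

Zhou (2020) and He et al. (2022) proved universality of ReLU convolutional networks at depth at least linear in the side length. Hwang & Kang (2022) determined the minimum depth for tensor-to-tensor approximation with zero padding, which is again linear. We use their idea of generating position indicators from the padded boundary. Wang & Wu (2023) showed that logarithmic depth is necessary and sufficient with downsampling, and that linear depth is necessary without it. The linear order in the first row of our table is thus the familiar receptive-field barrier. All of these works use position-wise nonlinearities.

### 2.2 Normalization as a Source of Expressivity

Ni et al. (2024) proved that deep networks of affine and LN layers can fit arbitrary labels. Ni et al. (2025), the closest work to ours, established universality for position-wise PLN. Cai & Tai (2026) proved universality for continuous-time flows built from normalization; in their convolutional result the nonlinearity acts on each pixel separately. Pfrommer et al. (2025) and Tian (2026) showed that spatially pooled statistics carry information beyond the receptive field of trained networks. Our results quantify this channel in the worst case. We know of no earlier determination of the depth for universality with cross-position domains.

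We borrow several techniques. Extracting polynomials by differentiating in a weight goes back to Leshno et al. (1993). The dimension count in Lemma 3.2 follows Dym & Gortler (2022). Treating a layer as a function of a multiset is standard for graph networks (Xu et al., 2019). Lemma C.1 uses the marker idea of symbolic dynamics (Krieger, 1982), and residue codes for position appear in Fiete et al. (2008).

## 3 Preliminaries and Patch Normalization

We define the networks and then give two lemmas on which all our constructions rest.

### 3.1 Images and Convolutions

Let $n\ge2$, let $\Lambda=\{0,\dots,n-1\}^2$, and let $\Omega=[0,1]^{c\times\Lambda}$ be the set of $c$-channel images. On $\mathbb Z^2$, $|\cdot|$ is the maximum norm and $e_1,e_2$ are the unit vectors.

A *feature* is a continuous function $v:\Omega\times\Lambda\to\mathbb R$. We usually suppress the image argument, and closures of spaces of features are taken in the uniform norm. The shift $S_d$ is given by $S_dv(z)=v(z+d)$, with value $0$ if $z+d\notin\Lambda$. A *convolution* has a $3\times3$ kernel, stride one and zero padding. Each of its output channels is therefore a linear combination of $1$ and the shifts $S_uv$, $|u|\le1$, of its input channels.

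### 3.2 Patch Normalization

For $1\le p\le n$, the *$p$-patches* are the nonempty sets $\Lambda\cap(pj+\{0,\dots,p-1\}^2)$. We call $j\in\mathbb Z^2$ the index of the patch. The operator $E_p$ replaces a feature by its mean on each $p$-patch.

**Definition 3.1 (Patch Normalization).** The operator $\mathrm{PN}[n_s,p]$ splits the channels into groups of size $n_s$. It maps each entry $h$ to $(h-\mu)/\sqrt{\sigma^2+\varepsilon}$, where $\mu$ and $\sigma^2$ are the mean and variance over the entry's channel group and $p$-patch.

The case $p=1$ is PLN and the case $p=n$ is GN. The intermediate cases are the mixed-axis domains tested by Ni et al. (2025). We fix any $n_s\ge2$ and $\varepsilon>0$, and let the number of groups grow with the width.

**Definition 3.2 (PN-Nets).** A PN-Net with *schedule* $(p_1,\dots,p_L)$ is a function
$$f=\varphi\circ\mathrm{Avg}\circ\mathrm{PN}[n_s,p_L]\circ\mathcal C_L\circ\cdots\circ\mathrm{PN}[n_s,p_1]\circ\mathcal C_1,$$
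where the $\mathcal C_\ell$ are convolutions, $\mathrm{Avg}$ is the global spatial average, and $\varphi$ is affine. Its depth is $L$. A schedule is *universal* if its PN-Nets are dense in $C(\Omega)$.

Our lower bounds hold for a much larger class.

**Definition 3.3 (Augmented networks).** Set $H^0=X$. Let $N^\ell(z)=(H^{\ell-1}(z+u))_{|u|\le1}$, with a padding symbol outside $\Lambda$. For a $p_\ell$-patch $B$, let $\mu^\ell(B)$ be the multiset of values of $N^\ell$ on $B$. An augmented network computes
$$H^\ell(z)=\Phi_\ell\big(N^\ell(z),\mu^\ell(B)\big),\qquad z\in B,$$
with arbitrary vector-valued functions $\Phi_\ell$, and outputs an affine function of $\mathrm{Avg}(H^L)$.

This class allows any activations, skip connections, channel groupings and symmetric patch statistics. Every depth lower bound below holds in a strong form: for a schedule violating it, some continuous target with values in $[-1,1]$ is at uniform distance at least $1$ from all augmented networks.

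### 3.3 Structural Properties of PN Networks

Let $U$ be a linear space of features containing $1$. Write $\mathcal N_p(U)$ for the closed span of the outputs of $\mathrm{PN}[n_s,p]$ on channels from $U$.

**Lemma 3.1 (One layer).** *For all $u,v,v_1,\dots,v_m\in U$ and every continuous $g:\mathbb R^m\to\mathbb R$, the space $\mathcal N_p(U)$ contains*
$$u\cdot g(E_pv_1,\dots,E_pv_m)\qquad\text{and}\qquad E_p(uv).$$

Given a schedule, let $V_0$ be the span of the input channels. Let $V_\ell$ be the closed span of all channels that its PN-Nets can produce after layer $\ell$, and set
$$U_\ell=\operatorname{span}\{1,\ S_uv: v\in V_{\ell-1},\ |u|\le1\}.$$
Networks can be run side by side, so every element of $U_\ell$ is a uniform limit of outputs of the $\ell$-th convolution. Since PN is continuous, Lemma 3.1 gives
$$V_{\ell-1}\subseteq U_\ell\subseteq\mathcal N_{p_\ell}(U_\ell)\subseteq V_\ell.\tag{1}$$

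**Lemma 3.2 (Separation suffices).** *Suppose some $p_L$-patch $B^*$ has the following property. Whenever $B$ is a $p_L$-patch and $(X,B^*)\ne(X',B)$, there is $v\in U_L$ such that the mean of $v(X,\cdot)$ on $B^*$ differs from the mean of $v(X',\cdot)$ on $B$. Then the schedule is universal. Moreover, the first $L-1$ layers can be fixed independently of the target and the accuracy, with at most $6cn^4$ groups each.*

When $p_L=n$, the hypothesis says that global means distinguish any two images. All our depth upper bounds use Lemma 3.2, so only their last layer may need more than polynomial width. Both lemmas are proved in Appendix A.

## 4 Universal Approximation by PN Networks

We begin with one patch size. We first identify an obstruction, and then determine how much depth is needed to overcome it.

### 4.1 Representation Capacity of GN without a Boundary

Let $\Sigma(X)$ consist of the channel means of $X$ and all circular correlations $\sum_zX_i(z)X_j(z+d \bmod n)$.

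**Theorem 4.1 (GN with circular padding).** *Replace zero padding by circular padding and take every $p_\ell=n$. The closure of the resulting PN-Nets, over all depths and widths, is exactly the set of continuous functions that depend on $X$ only through $\Sigma(X)$.*

The proof is in Appendix B.1. A one-channel image and its rotation by $180^\circ$ have the same $\Sigma$, and for $n\ge3$ they need not be translates. These networks therefore miss even some translation-invariant targets.

### 4.2 Optimal Depth with One Patch Size

We return to zero padding for the rest of the paper.

**Theorem 4.2 (One patch size).** *Let $n=pK$ with integers $p,K\ge1$. The schedule $(p,\dots,p)$ is universal at sufficiently large depth. The least such depth $L_p(n)$ satisfies*
$$|L_p(n)-\lambda|\le4,\qquad \lambda=\min\Big\{\frac{p+K}{2},\ \frac{p+3K}{4}\Big\}.$$

*Proof Sketch.* Write $\lambda=\rho+K/2$, where $\rho=\min\{p/2,(p+K)/4\}$. After about $\rho$ layers, the patch statistics determine the image. Another $K/2$ layers bring them to the central patch. Conversely, in a periodic row of dots, moving one dot by one pixel changes no patch statistic for about $\rho$ layers. Two such changes on opposite sides of the image then need $K/2$ further layers to interact. Appendices B.2 and B.3 give the details.

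**Remark 4.1.** We have $\lambda\ge\sqrt{3n}/2$, with equality when $p=3K$. For $n=1024$, the minimum depth is about $512$ for PLN and $257$ for GN, but at most $32$ for $p=64$. The lower bound holds for any affine readout of the last feature map.

**Summary.** Large patches move information quickly but resolve pixels slowly, and small patches do the opposite. An intermediate size is best. Adding activations changes the minimum depth by at most a constant.

## 5 Extensions to Layer-Dependent Domains

When the patch size varies between layers, a single obstruction gives all the lower bounds.

**Lemma 5.1 (Gaps between scales).** *Label each layer of a depth-$L$ schedule as small or large. Let $M$ be a common multiple of the small sizes, and suppose all large sizes are at least $q$, where $q\le n$. Put $R=L+\sum_{\ell\text{ small}}(p_\ell-1)$. If*
$$q>4R+M,$$
*then there are two distinct images on which every augmented network has the same multiset of final features.*

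The proof is in Appendix C.1. The lower bounds of this section therefore also survive an arbitrary nonlinear head after the global average.

### 5.1 Prescribed Patch Sizes

A *menu* is a set $Q=\{1=q_0<q_1<\dots<q_k<q_{k+1}=n\}$. Let $L(Q)$ be the least depth of a universal schedule with sizes in $Q$. Define
$$M_i=\operatorname{lcm}(q_0,\dots,q_i),\qquad G(Q)=\max_{0\le i\le k}\frac{q_{i+1}-M_i}{q_i}.$$
The term $i=0$ shows that $G(Q)\ge1$.

**Theorem 5.1 (Every menu).** *There is an absolute constant $C$ such that every menu satisfies*
$$\tfrac14\,G(Q)\le L(Q)\le C(k+1)^2\,G(Q).$$

*Proof Sketch.* Lemma 5.1 gives the lower bound. For the upper bound, we carry a difference between two images from each scale to the next. At scale $q_i$, we concentrate the difference on a sparse set of patches. These patches determine their positions modulo $M_i$, so we can keep a single residue class. The spacing $M_i$, together with about $G(Q)$ moves of length $q_i$, then lets the $q_{i+1}$-patches detect the difference. See Appendices C.2 and C.3.

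**Corollary 5.1 (A fixed number of sizes).** *Put $\gamma_0=1$, $\gamma_1=2$, and $\gamma_k=3\cdot2^{k-2}$ for $k\ge2$. For fixed $k$, the least depth of a universal schedule with at most $k$ sizes other than $1$ and $n$ is $\Theta_k(n^{1/\gamma_k})$.*

**Remark 5.1.** Small changes in the sizes can change the exponent. For $n=t^6$, the menu $\{1,t,t^2,t^3,n\}$ needs depth $\Theta(n^{1/2})$. The menu $\{1,t,t^2+1,t^3+t+1,n\}$ needs only $\Theta(n^{1/6})$.

### 5.2 Optimal Schedules

Call a schedule *nested* if its sizes below $n$ are totally ordered by divisibility. Let $L^*(n)$ be the least depth of a universal schedule, and $L^*_{\rm nest}(n)$ the least depth of a nested one.

**Theorem 5.2 (Optimal depth).** *As $n\to\infty$,*
$$(1-o(1))\log_2\log_2n\ \le\ L^*(n)\ \le\ 3\log_3\log_2n+O(1),$$
$$(1-o(1))\log_6n\ \le\ L^*_{\rm nest}(n)\ \le\ \lceil\log_2n\rceil+2.$$

*Proof Sketch.* Suppose a set of pixels lies in one known residue class modulo $3p$, where $6\mid p$. One layer marks their $p$-patches. Two more layers, of sizes $p-1$ and $p+1$, measure how their own patches overlap the marked ones. This reveals each position modulo $3p(p^2-1)$, so three layers essentially cube the modulus. Conversely, by Lemma 5.1, each size exceeds the product of the smaller ones by at most a constant factor and an additive $O(L)$. Appendix C.5 gives the details and the nested case.

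**Summary.** The required depth depends on the arithmetic of the patch sizes as well as their magnitudes. Well-chosen coprime sizes need exponentially less depth than any nested design, including powers of two.

## 6 Conclusion

Cross-position normalization is a universal nonlinearity for zero-padded convolutional networks. The choice of domain alone moves the minimum depth from $\Theta(n)$ to $\Theta(\log\log n)$, and additional activations do not improve these orders.

**Limitations and Future Work.** Our lower bounds concern worst-case images. Our constructions do not bound the size of the weights or the width of the last layer, and we make no claim about training. The leading constants for $L^*(n)$ differ by a factor of about $1.9$. We do not know the optimal dependence on $k$ in Theorem 5.1.

## A Mathematical Proofs in Section 3

### A.1 Proof of Lemma 3.1

Write $E=E_p$ and $\mathcal N=\mathcal N_p(U)$.

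**Step 1: Powers of a second moment.** Choose $\mathbf a\in\mathbb R^{n_s}$ with $\mathbf a\perp\mathbf 1$ and $\|\mathbf a\|_2^2=n_s$. For $\alpha,\beta\in U$, a group with input $\alpha\mathbf 1+\beta\mathbf a$ has output
$$\frac{(\alpha-E\alpha)\mathbf 1+\beta\mathbf a}{D},\qquad D=\sqrt{\varepsilon+E[(\alpha-E\alpha)^2]+E[\beta^2]}.$$
Hence $(\alpha-E\alpha)/D$ and $\beta/D$ lie in $\mathcal N$. Take $\alpha=\delta u$ and $\beta=\sqrt s\,w$ with $w\in U$ and $s>0$. Rescaling and letting $\delta\to0$ gives
$$\frac{u-Eu}{\sqrt{\varepsilon+sE[w^2]}}\in\mathcal N,\qquad\frac{w}{\sqrt{\varepsilon+sE[w^2]}}\in\mathcal N.$$
For small $s$, these are uniformly convergent power series in $s$. A closed subspace that contains such a series for all small $s>0$ contains each coefficient. The binomial coefficients are nonzero, so for every $j\ge0$,
$$(u-Eu)(E[w^2])^j\in\mathcal N,\qquad w\,(E[w^2])^j\in\mathcal N.\tag{2}$$

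**Step 2: Functions of means.** By linearity, (2) also holds with $(E[w^2]-1)^j$ in place of $(E[w^2])^j$. Put $w=1+tv$, divide by $(2t)^j$, and let $t\to0$. This gives $(u-Eu)(Ev)^j\in\mathcal N$ and $(Ev)^j\in\mathcal N$.

Let $v$ range over the linear combinations of $v_1,\dots,v_m$. Powers of linear forms span all polynomials. By the Weierstrass theorem, $\mathcal N$ therefore contains $\bar g=g(Ev_1,\dots,Ev_m)$ and $(u-Eu)\bar g$. The product $(Eu)\bar g$ is itself a continuous function of means, so it lies in $\mathcal N$. Adding gives $u\bar g\in\mathcal N$.

**Step 3: Second moments.** For $w=1+tv$, the coefficient of $t^2$ in $wE[w^2]$ is $E[v^2]+2v\,Ev$. By (2) and Step 2, $E[v^2]\in\mathcal N$. Polarization gives $E(uv)\in\mathcal N$. ∎

### A.2 Proof of Lemma 3.2

**Step 1: One pair needs few groups.** Fix $X,X'$. The restriction of $V_\ell$ to $\{X,X'\}\times\Lambda$ has dimension at most $2n^2$. It is thus spanned by the restrictions of at most $2n^2$ actual channels.

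By induction, a single network with $2n^2$ groups per layer spans these restrictions at every layer. Indeed, on $\{X,X'\}$, the inputs to the groups producing the chosen channels are combinations of $1$ and shifts of elements of $V_{\ell-1}$. One convolution of the preceding spanning layer reproduces them.

**Step 2: Finitely many features separate all pairs.** Let $\theta\in\mathbb R^D$ collect the weights of $L-1$ such layers and of one output channel $v_\theta$ of the $L$-th convolution. Let $F(X,B,\theta)$ be the mean of $v_\theta(X,\cdot)$ on $B$. It is semialgebraic in $(X,\theta)$, and it is real-analytic in $\theta$ because $\varepsilon>0$.

Let $(X,B^*)\ne(X',B)$. By Step 1 and the hypothesis, $F(X,B^*,\cdot)-F(X',B,\cdot)$ is not identically zero. Its zero set therefore has dimension at most $D-1$.

Put $m=2cn^2+1$. For each $B$, consider the tuples $(X,X',\theta_1,\dots,\theta_m)$ with $(X,B^*)\neq(X',B)$ for which all $m$ differences vanish. They form a semialgebraic set of dimension at most $2cn^2+m(D-1)<mD$. We can thus choose $(\theta_1,\dots,\theta_m)$ outside the projections of these finitely many sets. Running the $m$ networks side by side uses $2n^2m\le6cn^4$ groups per layer.

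**Step 3: The last layer.** Put $\Theta(X,B)=(F(X,B,\theta_i))_{i\le m}$. The map $\Theta(\cdot,B^*)$ is a continuous injection of the compact set $\Omega$. Its image is disjoint from the compact sets $\Theta(\Omega,B)$, $B\ne B^*$.

Given $\hat f\in C(\Omega)$, the Tietze theorem provides a continuous $g$ that vanishes on those sets and satisfies $g(\Theta(X,B^*))=n^2\hat f(X)/|B^*|$. The global average of $g(E_{p_L}v_{\theta_1},\dots,E_{p_L}v_{\theta_m})$ is then $\hat f$. Lemma 3.1, applied to the span of $1,v_{\theta_1},\dots,v_{\theta_m}$, shows that the last layer and the readout approximate it uniformly. ∎

## B Mathematical Proofs in Section 4

### B.1 Proof of Theorem 4.1

In this proof, shifts are circular. We claim that every channel has the form
$$\beta+\sum_{i,d}\alpha_{i,d}S_dX_i,$$
with coefficients that depend only on $\Sigma(X)$ and not on the position. Convolutions preserve this form. The mean and variance of a group of such channels are determined by $\Sigma(X)$, so GN preserves it too. The output, and every uniform limit of outputs, thus depends only on $\Sigma(X)$.

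Conversely, Lemma 3.1 and (1) do not depend on the padding. All shifts $S_dX_i$ lie in $U_n$, so every coordinate of $\Sigma$, viewed as a spatially constant feature, lies in $V_n$. Hence $g\circ\Sigma\in V_{n+1}$ for every continuous $g$. By compactness and the Tietze theorem, every continuous function that is constant on the fibres of $\Sigma$ has this form. ∎

### B.2 Proof of the Upper Bound in Theorem 4.2

Put $\kappa=\lfloor K/2\rfloor$ and $\rho=\min\{p/2,(p+K)/4\}$, so that $\lambda=\rho+K/2$.

For a feature $h$ that is constant on patches, let $T_dh$ take on patch $j$ the value of $h$ on patch $j+d$, or $0$ if that patch does not exist. In one dimension, $E_pS_{\pm1}h=(1-1/p)h+(1/p)T_{\pm1}h$. Taking products over the two coordinates gives, for $|u|\le1$,
$$T_uh=E_p\Big[\prod_{i=1}^2\big(pS_{u_ie_i}-(p-1)I\big)h\Big].$$
Iterating and using (1), we obtain, for patch-constant $h\in V_\ell$ and $j\ge1$,
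$$T_dh\in E_pU_{\ell+j}\subseteq V_{\ell+j}\qquad(|d|\le j).\tag{3}$$

We first find $1\le t\le\rho+2$ such that the patch-constant features in $V_t$ determine the image.

**Step 1: Reading the image when $p\le K$.** Take $t=\lceil p/2\rceil$. Then $E_pS_dX_i\in V_t$ for $|d|\le t$. The map from a channel to these features is the tensor square of its one-dimensional analogue. It suffices to show that the latter is injective.

Let $x$ be supported on $[0,n)$, and suppose all patch sums of its shifts by $|d|\le t$ vanish. Subtracting consecutive shifts gives
$$x(jp+d)=x((j+1)p+d)\qquad(0\le j<K,\ -t\le d<t).$$
If $d<0$, this chain of equalities starts at $x(d)=0$. If $d\ge0$, it ends at $x(n+d)=0$. Since $2t\ge p$, the chains cover $[0,n)$, so $x=0$.

**Step 2: Reading the image when $p>K$.** Take $t=\lfloor(p+K)/4\rfloor+2$ and $s=t-\kappa-1\ge1$.

In one dimension, the functions $T_d1$ with $|d|\le\kappa$ span all patch-constant functions, because every cut between patches is within $\kappa$ patches of an end. Since $1\in V_1$, tensor products and (3) put all patch indicators in $V_{\kappa+1}$.

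If a patch starts at $x$, then $1_{[x,n)}$ is patch-constant. Differences of its shifts by at most $s$ give the indicators of the points $x,\dots,x+s-1$ in $[0,n)$. The same argument applies at the end of each patch. Thus $U_t$ contains $1_{\{z\}}$ whenever each coordinate of $z$ is among the first $s$ or last $s$ of its patch.

By Lemma 3.1, $V_t$ contains $E_p(1_{\{z\}}S_dX_i)$ for these $z$ and $|d|\le t$. On the patch of $z$, this feature equals $X_i(z+d)/p^2$. Every pixel is read in this way, since $2(s+t)=4t-2\kappa-2\ge p$.

**Step 3: Gathering.** Let $L=t+\max\{1,\kappa\}$, and let $B^*$ have index $j^*=(\kappa,\kappa)$. By (3), the means of elements of $U_L$ on $B^*$ include all values of all patch-constant features in $V_t$. They therefore determine $X$.

Moreover, $B^*$ is the only patch on which $T_{j-j^*}1=1$ for every patch index $j$. These input-independent features lie in $E_pU_L$ and separate $B^*$ from the other patches. Lemma 3.2 applies, and $L\le\lambda+3$. By (1), it also applies at every larger depth. ∎

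### B.3 Proof of the Lower Bound in Theorem 4.2

Keep $\kappa$ and $\rho$, and write positions as (row, column). We construct four images $X^{ab}$, $a,b\in\{0,1\}$. At small depth, each $H^L(z)$ will be independent of $a$ or independent of $b$. Every affine readout then satisfies
$$f(X^{00})+f(X^{11})=f(X^{01})+f(X^{10}).\tag{4}$$
Hence $f$ has error at least $1$ on any target with $\hat f(X^{ab})=(-1)^{a+b}$.

Put $t_0=\lfloor\rho\rfloor-2$, and assume for now that $t_0\ge0$. Let $h=\lfloor p/2\rfloor$ and $y=\kappa p+h$. The image $X^{00}$ is zero except for *dots*, entries $1$ in the first channel, at $(0,jp+h)$ and $(n-1,jp+h)$ for $0\le j<K$. To obtain $X^{ab}$, move the dot at $(0,y)$ to $(0,y+a)$ and the dot at $(n-1,y)$ to $(n-1,y+b)$.

**Step 1: Periodicity.** A layer computes each patch column from that column and its two neighbours. By induction, on input $X^{00}$, all patch columns $j$ with $i\le j\le K-1-i$ carry identical copies of $H^i$ and identical multisets $\mu^i$.

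**Step 2: The multisets $\mu^t$ do not depend on $(a,b)$ for $1\le t\le t_0$.** Assume this for the earlier layers. The value $N^t(z)$ is a fixed function of two kinds of data, arranged by position relative to $z$:

- the padded input within distance $t$ of $z$;
- the multisets $\mu^i$ at positions within distance $t-i$ of $z$, for $1\le i<t$.

Thus $N^t$ can depend on $a$ only in the rectangle $A=[0,t]\times[y-t,y+t+1]$. It can depend on $b$ only in the mirror image $A'$ of $A$ at the bottom of the image. Since $t\le p/2-2$, the rectangles are disjoint and each lies in one patch.

Positions in $A$ use layer-$i$ data only in the columns
$$I_i=[y-(2t-i),\ y+(2t-i)+1],\qquad0\le i<t,$$
where $i=0$ refers to the input. There are two cases.

- If $i\ge K/2-2$, then $t\le(p+K)/4-2$ gives $2t-i\le p/2-2$. So $I_i$ lies in patch column $\kappa$.
- If $i<K/2-2$, then $I_i$ lies in patch columns $\kappa-1,\kappa,\kappa+1$, because $2t+1<p$. All three indices belong to $[i,K-1-i]$, so Step 1 applies.

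Consequently $I_0$ lies inside the image, and for $i\ge1$ the multisets $\mu^i$ used from $A$ are constant along each row. Since $2t+1<p$, no dot other than the top movable one is within distance $t$ of $A$.

It follows that, on $A$, the value $N^t(z)$ depends only on the row of $z$, on whether the movable dot is within distance $t$, and if so on its column offset. For either value of $a$, each row of $A$ contains every offset $-t,\dots,t$ once, and one position that sees no dot. The multiset of values on $A$ is thus independent of $a$. The same holds for $A'$ and $b$, which completes the induction.

**Step 3: Propagation.** Up to layer $t_0$, the dependence on $a$ and the dependence on $b$ are confined to disjoint rectangles, in the top and bottom patch rows respectively. Each further layer spreads each dependence by at most one patch row. The two cannot meet in fewer than $\kappa$ further layers. Hence (4) holds for $L<t_0+\kappa$, and
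$$L_p(n)\ge t_0+\kappa>\lambda-4.$$

If $t_0<0$, then $\rho<2$. Place the values $a$ and $b$ at opposite corners of a zero image. The same propagation argument gives $L_p(n)\ge\kappa>\lambda-4$. ∎

## C Mathematical Proofs in Section 5

### C.1 Proof of Lemma 5.1

Let $X$ and $X'$ each consist of one dot, at $(0,2R)$ and $(0,2R+M)$ respectively. Every patch grid starts at $0$. Therefore the column range of a large patch either contains $J=[0,q)$ or is disjoint from it.

We show by induction that each large layer $\ell$ has the same multisets $\mu^\ell$ on $X$ and $X'$. Replace the multisets of all earlier large layers by their common values, regarded as constants. Call the result the *frozen* network. It agrees with the original on $X$ and $X'$, and we can also evaluate it on the zero image $O$.

In the frozen network, $N^\ell(z)$ depends only on data within distance $R$ of $z$. Indeed, each convolution adds $1$ to this range and each small layer $j$ adds $p_j-1$. Hence $N^\ell[X]$ differs from $N^\ell[O]$ only in columns $[R,3R]$. Likewise, $N^\ell[X']$ differs from $N^\ell[O]$ only in columns $[R+M,3R+M]$.

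The computations at these columns use only columns in $[0,4R+M]\subseteq J$. There, the frozen multisets depend only on the row, and translation by $Me_2$ preserves the small patch grids. Thus, for $z$ in columns $[R,3R]$,
$$N^\ell[X](z)=N^\ell[X'](z+Me_2),\qquad N^\ell[O](z)=N^\ell[O](z+Me_2).$$
On each large patch, the multisets for $X$ and $X'$ therefore arise from the multiset for $O$ by removing the same values and inserting the same values. They are equal, which completes the induction.

Finally, freeze all large layers and apply the same argument to $H^L$, with $\Lambda$ as the patch. ∎

### C.2 Computing with Sets of Pixels

Fix distinct images $X^0,X^1$. A *marking* is a pair $C=(C^0,C^1)$ of subsets of $\Lambda$. Set operations act on both components. We call a marking:

- *available* at depth $\ell$ if some feature in $V_\ell$ equals $1_{C^b}$ on input $X^b$, for both $b$;
- *unequal* if $C^0\ne C^1$;
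- *$r$-sparse* if distinct pixels of the same component are at distance at least $r$.

On two images, features take finitely many values, so $g$ in Lemma 3.1 can implement any rule on those values. Together with (1), this gives the following operations.

- Every layer preserves available markings and provides $S_uC=\{z\in\Lambda:z+u\in C\}$ for $|u|\le1$.
- A layer of size $1$ provides all Boolean combinations of available markings.
- A layer of size $q$ provides $[C]_q$, the union of the $q$-patches meeting $C$. It also provides every level set of $E_qv$ for $v\in U_\ell$.

In particular, a first layer of size $1$ provides an unequal marking, namely a suitable level set of an input channel.

If $C$ is a union of $q$-patches, let $T_dC$ consist of the patches $j$ such that patch $j+d$ lies in $C$. For $e\in\{\pm e_1,\pm e_2\}$,
$$T_eC=\big([S_eC]_q\setminus C\big)\cup\big(C\setminus[\Lambda\setminus S_eC]_q\big).$$
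Hence $T_dC$ is available after $O(|d|)$ layers of sizes $1$ and $q$.

Any number of operations of the same kind can share a layer. In each procedure below, **the schedule is independent of $X^0,X^1$**. Only the choice of which available marking to follow depends on the pair, as Lemma 3.2 permits.

**Lemma C.1 (Thinning).** *Let $C$ be an available unequal marking made of $q$-patches. After $O(r)$ layers of sizes $1$ and $q$, there is such a marking in which distinct patches of the same component have indices more than $r$ apart.*

*Proof.* Let $h^b:\mathbb Z^2\to\{0,1\}$ indicate the indices of the patches in $C^b$. Let $j$ be the lexicographically first point where $\delta=h^0-h^1$ is nonzero. Define the windows $W^b(d)=h^b(j+d)$ for $|d|\le2r$.

Call a lexicographically positive $u$ with $|u|\le r$ a *period* of a window $W$ if $W(d)=W(d-u)$ whenever both sides are defined. If $W^0$ had a period $u$ and $W^1$ a period $v$, then
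$$\delta(j)-\delta(j-u)-\delta(j-v)+\delta(j-u-v)=0.$$
The last three terms vanish by the choice of $j$, a contradiction. So one window, say $W^0$, has no period.

In both components, mark the patches whose surrounding window equals $W^0$. This marking is a Boolean combination of the $T_dC$ with $|d|\le2r$. It contains patch $j$ in component $0$ but not in component $1$. Two marked patches of one component at index distance at most $r$ would give a period of $W^0$. ∎

Now fix a menu $Q$, write $G=G(Q)$, and put
$$t_i=\max\{0,\lceil(q_{i+1}-M_i)/q_i\rceil\}\le G+1.$$
The *corner* of a patch is its coordinatewise smallest pixel. If $P$ is a union of pairwise non-adjacent patches, its corners form the set $P\setminus(S_{-e_1}P\cup S_{-e_2}P)$.

**Lemma C.2 (Locating).** *Let $0\le i\le k$, and let $C$ be available and $3q_i$-sparse. After $O((i+1)G)$ layers with sizes in $Q$, all markings $C\cap(a+M_i\mathbb Z^2)$ are available.*

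*Proof.* The case $i=0$ is trivial. For $i\ge1$, write $q=q_i$, $s=q_{i-1}$, $M=M_{i-1}$ and $t=t_{i-1}$. Note that $s\mid M$.

Form $P=[C]_q$. Distinct patches in a component of $P$ are at distance greater than $2q$, and their corners form a $3q$-sparse marking $C'$. For $z\in C^b$, let $z'$ be the corner of its patch. It suffices to determine $z\bmod M$ and the offset $o=z-z'=z\bmod q$.

**Step 1: The offset modulo $M$.** Apply the induction hypothesis to $C$ and $C'$ in the same layers. Then form the markings
$$C\cap\big[C'\cap(a'+M\mathbb Z^2)\big]_q$$
for all $a'$. Membership in the available markings now determines $z\bmod M$ and $z'\bmod M$, hence also $o\bmod M$.

**Step 2: The remaining ambiguity.** Let $Y=P\setminus S_{-e_1}P$ consist of the first rows of the patches of $P$. In $O(1+t)$ layers, form
$$F_j=T_{-je_1}[Y]_s\qquad(0\le j\le t).$$
Since $ts\le q$, the part of $F_j$ arising from one patch of $P$ stays within distance $s-1+ts<2q$ of that patch. It therefore meets no other patch of $P$. Consequently, for $z\in C^b$,
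$$z\in F_j^b\iff\lfloor z_1/s\rfloor-\lfloor z_1'/s\rfloor=j.$$

If this holds for some $j\le t$, then $j$ and the known residues modulo $s$ determine $o_1$. Otherwise $o_1>ts\ge q-M$. Then $o_1\in(q-M,q)$, so its residue modulo $M$ determines it. The second coordinate is treated in the same way.

Each required marking is now a Boolean combination of available ones. The induction step adds $O(1+t)=O(G)$ layers. ∎

### C.3 Proof of Theorem 5.1

**Lower bound.** Apply Lemma 5.1, calling a layer small when its size is at most $q_i$. Then $R\le Lq_i$, so universality requires $q_{i+1}\le4Lq_i+M_i$. This holds for every $i$, which gives $L\ge G/4$.

**Upper bound.** We claim that an unequal marking made of $q_i$-patches yields one made of $q_{i+1}$-patches in $O((i+1)G)$ layers. Write $s=q_i$, $q=q_{i+1}$, $M=M_i$ and $t=t_i$.

Apply Lemma C.1 with $r=2$ and take corners. The result is unequal and $3s$-sparse. By Lemma C.2, its intersections with the classes $a+M\mathbb Z^2$ become available, and one of them, $C$, is unequal. Put $P=[C]_s$. In $O(1+t)$ layers, form $T_{-d}P$ for all $d\in\{0,\dots,t\}^2$.

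The sums of these indicators over the $q$-patches depend linearly on $1_{C^b}$. We show that this linear map is injective. It is a tensor product of two maps of the form
$$(\xi_x)_x\longmapsto\Big(\sum_x\xi_x\,\big|[x+js,\ x+(j+1)s)\cap J\big|\Big)_{0\le j\le t,\ J}.$$
Here $x$ ranges over one residue class modulo $M$ in $[0,n)$, and $J$ ranges over the intervals of the $q$-grid.

Let $x$ be least with $\xi_x\ne0$. Let $J$ be the interval containing $x$, and let $x^*$ be its last point. Choose the least $j\ge0$ with $x^*-x-js<M$. Since $x^*-x<q\le M+ts$, we have $j\le t$. Since $s\le M$, minimality gives $x+js\le x^*$.

The interval shifted from $x$ thus meets $J$, whereas every later interval starts at or beyond $x+M+js>x^*$. The corresponding sum is nonzero, which proves injectivity.

Some translate $T_{-d}P$ therefore has different means on the two inputs over some $q$-patch. A level set of this mean is an unequal marking made of $q$-patches. This proves the claim.

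Start from the unequal marking provided by the first layer and apply the claim for $i=0,\dots,k$. After $O((k+1)^2G)$ layers, we have a marking whose components are $\Lambda$ and $\emptyset$. Append a layer of size $n$ and apply Lemma 3.2. ∎

### C.4 Proof of Corollary 5.1

For any menu, $q_1\le2G$ and $q_{i+1}\le q_1\cdots q_i+Gq_i$. The exponents satisfy
$$\gamma_i=\max\{\gamma_0+\dots+\gamma_{i-1},\ \gamma_{i-1}+1\}\qquad(i\ge1).$$
Induction gives $q_{i+1}=O_i(G^{\gamma_i})$. A menu with at most $k$ intermediate sizes therefore has $G=\Omega_k(n^{1/\gamma_k})$.

Conversely, let $t=\lceil n^{1/\gamma_k}\rceil$. Set $q_1=t$, $q_2=t^2+1$, and $q_{i+1}=q_1\cdots q_i+1$ for $i\ge2$. These integers are pairwise coprime, so $(q_{i+1}-M_i)/q_i\le t$ for all $i$. Induction also gives $q_{k+1}\ge t^{\gamma_k}\ge n$.

Replace the first term that is at least $n$ by $n$, and discard the later terms. The resulting menu has at most $k$ intermediate sizes and $G\le t$. Theorem 5.1 gives both bounds. ∎

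### C.5 Proof of Theorem 5.2

**Lower bounds.** Sort the sizes of a universal schedule as $r_1\le\dots\le r_L$, and set $r_0=1$ and $r_{L+1}=n$. Put
$$P_i=r_1\cdots r_i,\qquad R_i=L+\sum_{j=1}^i(r_j-1)\le L+P_i.$$
Apply Lemma 5.1 with the first $i$ layers of this order labelled small. It gives
$$r_{i+1}\le4R_i+P_i\le b_i,\qquad b_i:=9\max\{L,P_i\}.$$
Thus $b_{i+1}\le b_ir_{i+1}\le b_i^2$, and $n\le b_L\le(9L)^{2^L}$. This yields $L\ge(1-o(1))\log_2\log_2n$.

For a nested schedule, we may take $M=r_i$ as long as $r_i<n$. Since $r_i\le R_i$, we get $r_{i+1}\le5R_i$ and $R_{i+1}\le6R_i$. At the last such $i$, this gives $n\le5L\cdot6^L$, which is the second lower bound.

**The nested upper bound.** Let $m=\lceil\log_2n\rceil$ and use the schedule $(n,2^{m-1},\dots,2,1,n)$. We claim that after each of the first $m+1$ layers, $V_\ell$ contains the indicators of all patches of that layer. The first layer provides the constant $1$, the indicator of the single patch of the $2^m$-grid.

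Suppose $V_{\ell-1}$ contains the indicators of the $2s$-patches. As in Step 2 of Appendix B.2, $U_\ell$ contains the indicator of each of the four extreme pixels of every such patch. Every $s$-patch contains one of these pixels, so applying $E_s$ gives a multiple of its indicator. This proves the claim.

At the layer of size $1$, the space $U_\ell$ already contains every $1_{\{z\}}$. Hence $V_\ell$ contains every product $1_{\{z\}}X_i$. The global means of these products determine $X$, and Lemma 3.2 applies.

**The doubly logarithmic upper bound.** Assume $n>18$ and fix distinct images $X^0,X^1$.

**Step 1: Initialization.** Start with an unequal marking from a first layer of size $1$. Apply Lemma C.1 with $q=1$ and $r=54$. Then apply Lemma C.2 with the menu $\{1,18,n\}$ and $i=1$. In $O(1)$ layers, we obtain an unequal marking contained in one residue class modulo $18$.

**Step 2: Reading a new residue in one layer.** Suppose $C$ is available and unequal, with both components contained in $a+3p\mathbb Z^2$. Assume $6\mid p$ and $3p<n$. One layer of size $p$ provides $P=[C]_p$.

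Let $q\in\{p-1,p+1\}$. We claim that at each $z\in C^b$, the five numbers
$$E_q1_P,\qquad E_qS_{e_1}1_P,\qquad E_qS_{e_2}1_P,\qquad E_qS_{e_1}1,\qquad E_qS_{e_2}1\tag{5}$$
determine $z\bmod q$ by a rule independent of $b$.

Let $I_1\times I_2$ and $J_1\times J_2$ be the $p$-patch and the $q$-patch of $z$. All other patches of $P^b$ are at distance at least $2p+1>q$ from $z$, so they do not contribute to (5). The first number is positive, and the ratio of the second to the first is
$$\frac{|(J_1+1)\cap I_1|}{|J_1\cap I_1|}.\tag{6}$$

The fourth number is less than $1$ exactly when $J_1$ is the last interval of the $q$-grid. In that case $J_1$ is known. It contains at most one integer congruent to $a_1$ modulo $3p$, so $z_1$ is determined.

Otherwise $J_1$ has length $q$ and $J_1+1\subseteq[0,n)$. Any truncation of $I_1$ at the boundary then has no effect on (6), so we may regard $I_1$ as having length $p$. The two lengths differ by one. As $J_1$ slides across $I_1$, their overlap takes the successive values
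$$1,2,\dots,r,r,\dots,2,1,\qquad r=\min\{p,q\}.$$
The corresponding ratios (6) are
$$2,\ \tfrac32,\ \dots,\ \tfrac r{r-1},\ 1,\ \tfrac{r-1}r,\ \dots,\ \tfrac12,\ 0,$$
and these are all distinct. Thus (6) determines $\min J_1-\min I_1$. We already know $z_1-\min I_1=a_1\bmod p$, so we obtain $z_1-\min J_1=z_1\bmod q$. The second coordinate is symmetric, which proves the claim.

Now let $C'\subseteq C$ be available. By Lemma 3.1, one layer of size $q$ can multiply $1_{C'}$ by any function of (5). It therefore provides every marking $C'\cap(a'+q\mathbb Z^2)$. If $C'$ is unequal, so is one of these.

**Step 3: Iteration.** Apply Step 2 with $q=p-1$ and then with $q=p+1$, keeping the same $P$. The numbers $3p$, $p-1$ and $p+1$ are pairwise coprime because $6\mid p$. The three layers $(p,p-1,p+1)$ thus produce an unequal marking in one residue class modulo $3p'$, where $p'=p^3-p$. Again $6\mid p'$.

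Start at $p=6$ and repeat while $3p<n$. Since $p'-1\ge(p-1)^3$, we have $p>5^{3^j}$ after $j$ stages. At most $\lceil\log_3\log_5n\rceil$ stages occur.

At the end, the residue class contains at most one pixel of $\Lambda$. The marking is unequal, so one component is that pixel and the other is empty. Their global means differ. The schedule does not depend on $X^0,X^1$, so after appending a layer of size $n$, Lemma 3.2 gives universality at depth $3\log_3\log_2n+O(1)$. ∎
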